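# The Smallest Failure Set of a Minimal-Width Aggregator

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph neural network summarizes a neighborhood of $M$ vectors in $\mathbb R^d$ by a continuous set function, which needs at least $dM$ outputs to be injective. Mao, Yao and Luo gave an aggregator of this minimal width that is injective except on a hypersurface. We ask how small such a failure set can be, and answer the question for all $d$ and $M\ge2$. The failure set can be empty exactly when $d\le 2$, or $M=2$ and $d\in\{4,8\}$. Otherwise its largest possible codimension is the minimum of the Radon–Hurwitz number of $d$ and the numbers $2(p-1)(\nu_p(d)+1)$ over odd primes $p\le M$. So the aggregator of Mao et al. is optimal for odd $d$, while for highly divisible $d$ the codimension can be arbitrarily large with no extra output. We also find the exact trade-off between extra outputs and codimension when $8\nmid d$, $d\ne1,2,4$, and $M$ is large compared with the number of extra outputs. The impossibility results assume only continuity.

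## 1 Introduction

A graph neural network (GNN) updates each node from the features of its neighbors. It matches the Weisfeiler–Lehman test when its aggregation, combination and readout maps are injective [1]. With real-valued attributes, injectivity is costly. Neighborhoods of $M$ vectors in $\mathbb R^d$ require at least $dM$ outputs [2], and the standard injective constructions use about twice as many [3, 4].

The ExpGNN of Mao, Yao and Luo [2] accepts a compromise. Its fixed aggregator has only $dM$ outputs, apart from one that counts the neighbors. It recovers a neighborhood unless two neighbors have the same first coordinate. These ties form a hypersurface, which a one-parameter family of inputs can cross in a way that no small perturbation removes.

Is a hypersurface of failures unavoidable at this width? A failure set of codimension $c$ is missed by generic families with fewer than $c$ parameters, so we look for the largest possible $c$. The answer depends on the prime factorization of $d$.

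We make three contributions. (1) We determine the optimal codimension at width $dM$ for every $d$ and $M$. (2) We show that plain sum aggregation attains it whenever $4\nmid d$. (3) We bound what $r$ extra outputs can achieve. For odd $d\geq 3$ and large $M$, each adds exactly one to the codimension.

## 2 Preliminaries

**Sets and aggregators.** Fix $d\ge1$ and $M\ge2$, and put $n=dM$. Let $\mathcal S=(\mathbb R^d)^M/S_M$ be the space of multisets of size $M$, with the quotient metric. The sets with $M$ distinct elements form an open subset $\mathcal X$, which is a smooth $n$-manifold.

An *aggregator of width $N$* is a continuous map $f:\mathcal S\to\mathbb R^N$. It is a *sum aggregator* if $f(X)=\sum_{x\in X}\Phi(x)$ for a continuous $\Phi$.

Let $\Sigma(X)$ list the sums over $X$ of all monomials of degree at most $M$. This map is injective, since it determines every one-dimensional projection of $X$. It is also proper. By the Tietze theorem, every aggregator is therefore a sum aggregator followed by a continuous map. This is the form that AGGREGATE followed by a dimension-reducing COMBINE takes in [2].

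**The aggregator of Mao et al.** Without its constant coordinate, the transformation in [2, Eq. 4] is
$$
\Phi_M(x)=\Big(\,(x_1^j)_{1\le j\le M},\ \ (x_1^jx_i)_{0\le j<M,\ 2\le i\le d}\,\Big).\tag{1}
$$
Its sum has width $dM$. The first block determines the first coordinates by Newton's identities. If these are distinct, Vandermonde systems determine the other coordinates.

For even $d$ we may read (1) on $\mathbb C^{d/2}$, and we call the result $\Phi_M^{\mathbb C}$. Its real width is again $dM$. It recovers every set whose first complex coordinates are distinct.

**Arithmetic notation.** Let $\nu_p(d)$ be the exponent of the prime $p$ in $d$. If $\nu_2(d)=4a+b$ with $0\le b\le3$, the *Radon–Hurwitz number* is $\rho(d)=8a+2^b$. We have $\rho(d)\le d$, with equality only for $d=1,2,4,8$.

## 3 Methods

### 3.1 Set representation at minimal width

**Definition 1 (Failure set).** A *failure set* of an aggregator $f$ is a closed subset $E$ of $\mathcal X$ such that $f$ is injective on $\mathcal X\setminus E$. Its *codimension* is $n-\dim_H E$, where $\dim_H$ is Hausdorff dimension. The empty set has codimension $\infty$. We write $c_r(d,M)$ for the supremum of these codimensions over all aggregators of width $dM+r$.

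**Theorem 1.** *If $d\le2$ or $(d,M)\in\{(4,2),(8,2)\}$, some aggregator of width $dM$ is injective on $\mathcal X$. In every other case $c_0(d,M)=\kappa(d,M)$, where*
$$
\kappa(d,M)=\min\Big(\{\rho(d)\}\cup\{\,2(p-1)(\nu_p(d)+1):\ p\text{ an odd prime},\ p\le M\,\}\Big),
$$
*and the supremum is attained.*

The appendix gives the proof in four steps:

1. The tangent bundle of $\mathcal X$ is stably trivial over every family with fewer than $\kappa$ parameters, and this yields an aggregator.
2. The exceptional cases are constructed directly.
3. A rotating pair of points gives the bound $\rho(d)$.
4. A cyclically permuted $p$-tuple gives the bound for each odd prime.

Multisets with a repeated element have codimension $d\ge\kappa$ in $\mathcal S$. Counting them as failures would not change any finite value in the theorem.

**Corollary 1.** *Let $d\ge3$. If $d$ is odd, the sum of $\Phi_M$ has a failure set of the optimal codimension $1$. If $d\equiv2\pmod4$, the sum of $\Phi_M^{\mathbb C}$ has one of the optimal codimension $2$.*

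This is immediate from Theorem 1 and Section 2. The next result shows what any improvement on a hypersurface costs.

**Proposition 1.** *Let $d\ge3$. If an aggregator of width $dM$ has a failure set of codimension greater than $1$, then it is not proper. That is, it maps some unbounded family of inputs to a bounded set.*

### 3.2 Set representation with extra outputs

A standard dimension count gives $c_r\ge r$, already with sum aggregators (compare [3, 5]). For a generic linear map $A$ with $n+r$ outputs, the pairs $X\ne X'$ with $A\Sigma(X)=A\Sigma(X')$ form a semialgebraic set of dimension at most $2n-(n+r)$. The closure of its projection is a failure set. The following theorem improves on this count and limits how far it can be improved.

**Theorem 2.** *Suppose $d$ is not a power of $2$. Put*
$$
e=2^{\nu_2(d)},\qquad e'=\min(e,4),\qquad \delta=2^{\lceil\log_2d\rceil}-d,\qquad \ell=\lfloor M/2\rfloor .
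$$
*For $0\le r<R:=\max\{e\ell,\ \delta(\ell-\delta/e)\}$,*
$$
e'\big(\lfloor r/e'\rfloor+1\big)\ \le\ c_r(d,M)\ \le\ e\big(\lfloor r/e\rfloor+1\big).
$$
*In particular, if $8\nmid d$, then $c_r(d,M)$ is the least multiple of $e$ that exceeds $r$.*

In this range $c_r=r+1$ for odd $d$. Extra outputs help only in pairs when $d\equiv2\pmod 4$, and only in fours when $d\equiv4\pmod8$. Here $c_r$ can exceed $d$, so it matters that Definition 1 concerns sets of distinct elements.

### 3.3 Graph layers

A GNN layer also sees the central node and may mix it with the neighbors, as attention does. At a node of degree $M$, a layer is a continuous map $\mathbb R^d\times\mathcal S\to\mathbb R^{d+dM+r}$. Define its failure sets in $\mathbb R^d\times\mathcal X$, and their codimension, as before.

**Corollary 2.** *The values and bounds in Theorems 1 and 2 also hold for layers.*

Thus, wherever the theorems are exact, no layer improves on concatenating the central feature with an optimal aggregator.

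## 4 Related Work

**Injective aggregation.** Power sums are injective for scalar features [6], and their width is optimal [7]. For vectors, $2dM+1$ generic features suffice [3, 4]. Syed, Nambiar and Siegel [8] use the Borsuk–Ulam theorem to prove the lower bound $d(M-1)$ even when the encoder may depend on a scalar target function. In algebraic invariant theory, Dufresne [9] shows that only reflection groups can have polynomial separating algebras. These results concern all inputs at once.

**Generic separation.** Dym and Gortler [3] separate inputs outside a lower-dimensional set with $dM+1$ features. Balan, Haghani and Singh [10] separate almost all inputs with $d+1$ sorted projections. Sauer, Yorke and Casdagli [5] bound the self-intersection sets of generic maps. At width $dM$, the closest result is the codimension-one guarantee of [2]. We know of no earlier work that optimizes the codimension over all continuous aggregators.

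**Configuration spaces.** Our tools are classical. Yang [11] and Cohen, Cohen, Kuhn and Neisendorfer [12] studied the order of the permutation bundle over the whole configuration space. Our problem depends on its order over low-dimensional complexes, and on its fiber homotopy type. Its Stiefel–Whitney classes obstruct regular embeddings [13].

The reduction to cyclic groups by transfer is in the spirit of Kahn and Priddy [14]. Embedding an open manifold by shrinking it toward a skeleton is due to Hirsch [15]. The obstructions on projective and lens spaces are those of Adams [16] and of Kambe, Matsunaga and Toda [17]. We include a short proof of the case of [17] that we need. Lemma 2(a) is the classical nonembedding criterion of Thom and Wu.

## 5 Examples

Table 1 evaluates Theorem 1. It includes the hidden sizes $16$, $32$ and $64$ used in [2]. In every row, the guarantee given by (1) is codimension $1$.

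**Table 1.** The optimal codimension $c_0(d,M)$ at width $dM$.

| $d$ | $M=2$ | $M=3,4$ | $M\ge5$ |
|---|---|---|---|
| $3,5,7,\dots$ | 1 | 1 | 1 |
| $6,10,14,\dots$ | 2 | 2 | 2 |
| $4,\ 8$ | $\infty$ | 4 | 4 |
| $16$ | 9 | 4 | 4 |
| $32$ | 10 | 4 | 4 |
| $64$ | 12 | 4 | 4 |
| $24$ | 8 | 8 | 8 |
| $144$ | 9 | 9 | 8 |
| $720$ | 9 | 9 | 9 |

For $d\ge3$ and $M\ge5$, codimension at least $8$ is attainable exactly when $24\mid d$, and at least $9$ exactly when $720\mid d$. Only finitely many primes constrain a given codimension. Hence every finite codimension is attainable for a suitable $d\ge3$, simultaneously for all $M$. On the other hand, $\kappa\le2\log_2d+2$.

## 6 Conclusion

We determined how close a continuous aggregator of minimal width can come to injectivity. Two questions remain open. When $4\mid d$, we do not know whether a sum aggregator of width $dM$, with no map after it, can exceed codimension $2$. When $r>0$, Theorem 2 can leave a gap for $8\mid d$, and it does not cover powers of two or $r\ge R$. Our constructions beyond (1) are existence proofs, and we make no claim about their conditioning or trainability.

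## Appendix: Proofs

### A.1 Notation and quoted results

A *complex* is a finite simplicial complex. Let $\xi$ be the rank-$M$ bundle on $\mathcal X$ whose fiber at $X$ is $\mathbb R^X$. A tangent vector $u$ at $X$ assigns a velocity $u(x)\in\mathbb R^d$ to each element. Hence $T\mathcal X=d\xi$, the sum of $d$ copies of $\xi$. We write $X+u=\{x+u(x):x\in X\}$.

A vector bundle $T$ of rank $N$ is *fiber homotopy trivial* if its sphere bundle has a map $S(T)\to S^{N-1}$ of degree $\pm1$ on each fiber. Let $L$ be the tautological line bundle on $\mathbb{RP}^j$. We use the following known facts.

**(F1)** Over a complex of dimension $k$, a real bundle of rank greater than $k$ has a nowhere-zero section. If it is also stably trivial, it is trivial.

**(F2)** (Hirsch [15].) Let $O$ be a smooth manifold without boundary or compact components, and let $N\ge\dim O$. If there is a fiberwise injective bundle map $TO\to O\times\mathbb R^N$, then $O$ immerses in $\mathbb R^N$.

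**(F3)** (Radon–Hurwitz; Adams [16].) If $j<\rho(d)$, then $dL$ is trivial on $\mathbb{RP}^j$. If $j\ge\rho(d)$, no sum of $dL$ and a trivial bundle is fiber homotopy trivial.

**(F4)** (Kambe [18].) Let $p$ be an odd prime and $P$ the $2m$-skeleton of the standard lens space $S^\infty/(\mathbb Z/p)$. Then $K(P)=\mathbb Z[\eta]/(\eta^p-1,(\eta-1)^{m+1})$, where $\eta$ is the canonical complex line bundle.

**(F5)** (See [16].) Let $V=\bigoplus_i\eta_i$ be a sum of complex line bundles over a complex $P$. The reduced $K$-theory of its Thom space is free over $K(P)$ on a class $\mu$, and the Adams operations satisfy
$$\psi^q\mu=\theta^q(V)\mu,\qquad \theta^q(V)=\prod_i(1+\eta_i+\dots+\eta_i^{q-1}).$$
On $\widetilde K(S^{2n})$, the operation $\psi^q$ is multiplication by $q^n$.

### A.2 Three lemmas

**Lemma 1.** *Let $E\subset\mathcal X$ have codimension greater than $j$, and let $P$ be a complex of dimension at most $j$. Then every map $\gamma:P\to\mathcal X$ is homotopic to a map that misses $E$.*

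*Proof.* We may assume that $\gamma$ is smooth on each simplex. Let $Q$ be a small ball about $0$ in the space of polynomial maps $\mathbb R^d\to\mathbb R^d$ of degree less than $M$. For $g\in Q$ put $\gamma_g(y)=\{x+g(x):x\in\gamma(y)\}$. By compactness, $\gamma_g$ takes values in $\mathcal X$ and is homotopic to $\gamma$.

Such polynomials interpolate arbitrary values at $M$ distinct points. So $(y,g)\mapsto\gamma_g(y)$ is a submersion on $\sigma\times Q$ for each open simplex $\sigma$. The preimage of $E$ has Hausdorff dimension at most $\dim_HE+j+\dim Q-n<\dim Q$. Its projection to $Q$ is a null set, and almost every $g$ works. ∎

**Lemma 2.** *Let $U\subset\mathcal X$ be open, and let $f:U\to\mathbb R^{n+r}$ be continuous and injective. Let $\gamma:P\to U$ be a map from a complex, and put $T=\gamma^*(d\xi)$. Then:*

*(a) the dual Stiefel–Whitney classes $\bar w_j(T)$ vanish for $j>r$;*

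*(b) if $r=0$, then $T$ is fiber homotopy trivial.*

*Proof.* By compactness there is $\varepsilon>0$ such that, for all $y\in P$, the map $u\mapsto\gamma(y)+\varepsilon u$ embeds the closed unit ball of $T_y$ in $U$.

(a) The map $(y,u)\mapsto f(\gamma(y)+\varepsilon u)-f(\gamma(y)-\varepsilon u)$ is odd in $u$ and nowhere zero on $S(T)$. It induces a map $\mathbb P(T)\to\mathbb{RP}^{n+r-1}$ that pulls back the generator of mod 2 cohomology to the tautological class $t$. Hence $t^{n+r}=0$.

The ring $H^*(\mathbb P(T);\mathbb F_2)$ is free over $H^*(P;\mathbb F_2)$ on $1,\dots,t^{n-1}$, with the relation $\sum_iw_i(T)t^{n-i}=0$. In this basis, the coefficient of $t^{n-1}$ in $t^{n-1+j}$ is $\bar w_j(T)$. It therefore vanishes for $j>r$.

(b) Normalize the map $(y,u)\mapsto f(\gamma(y)+\varepsilon u)-f(\gamma(y))$ on $S(T)$. By invariance of domain, $f$ is an open embedding, so the degree on each fiber is $\pm1$. ∎

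Homotopic maps pull back isomorphic bundles. So if some aggregator of width $n+r$ has a failure set of codimension greater than $\dim P$, the conclusions of Lemma 2 hold for *every* map $P\to\mathcal X$.

**Lemma 3.** *Let $k,r\ge0$ and $2k\le n+r-2$. Suppose that for every map $\gamma$ from a complex of dimension at most $k$ to $\mathcal X$, there is a rank-$r$ bundle $\beta$ with $\gamma^*(d\xi)\oplus\beta$ stably trivial. Then some aggregator of width $n+r$ has a failure set of codimension at least $k+1$.*

*Proof.* Let $\mathcal S'\subset\mathcal S$ and $\mathcal X'\subset\mathcal X$ consist of the inputs whose first coordinates sum to zero. Translation gives $\mathcal S=\mathcal S'\times\mathbb R$ and $\mathcal X=\mathcal X'\times\mathbb R$. Put $N=n-1+r$, so that $N>2k$.

**1. Choosing the failure set.** The function
$$h(X)=\sum_{x\in X}|x|^2+\sum_{x\ne y\in X}|x-y|^{-2}$$
is smooth and proper on $\mathcal X'$. It is rational in ordered coordinates, so it has finitely many critical values. For large $\tau$, the set $W=\{h\le\tau\}$ is a compact manifold with boundary, and the gradient flow gives a diffeomorphism $\chi:\mathcal X'\to\operatorname{int}W$.

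Triangulate $W$ smoothly and let $Y$ be its $k$-skeleton. Let $Y^*$ be the union of the simplices of the barycentric subdivision that miss $Y$. Their vertices are barycenters of simplices of distinct dimensions in $\{k+1,\dots,n-1\}$, so $\dim Y^*\le n-k-2$. Put $E'=\chi^{-1}(Y^*)$.

Each simplex of the subdivision is the join of a face in $Y$ and a face in $Y^*$. A point outside $Y\cup Y^*$ is thus uniquely of the form $(1-t)a+tb$, with $a\in Y$, $b\in Y^*$ and $0<t<1$. Replace $t$ by $\varepsilon t$ and fix $Y$. For small $\varepsilon>0$, this is a continuous injection of $W\setminus Y^*$ into any prescribed neighborhood of $Y$.

**2. Embedding the complement.** The bundle $T\mathcal X'|_Y\oplus\beta$ is stably trivial of rank $N>k$, hence trivial by (F1). The resulting fiberwise injection of $T\mathcal X'|_Y$ into $\mathbb R^N$ extends to an open neighborhood $O$ of $Y$ in $\mathcal X'$. Since $\mathcal X'$ is connected and noncompact, $O$ has no compact component. By (F2) there is an immersion $g:O\to\mathbb R^N$.

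Consider $g_A=g+A\Sigma$, where $A$ is a matrix. For distinct $y,y'\in Y$, the equation $g_A(y)=g_A(y')$ imposes $N$ independent affine conditions on $A$. These pairs range over finitely many manifolds of dimension at most $2k<N$. So $g_A$ is injective on $Y$ for almost every $A$. For small $A$, it is also an immersion near $Y$.

A locally injective continuous map that is injective on a compact set is injective on a neighborhood of that set. Choose a compact such neighborhood of $Y$. Composing $\chi$, the injection from part 1, and $g_A$ gives a bounded continuous injection
$$G:\mathcal X'\setminus E'\to\mathbb R^N .$$

**3. Extending across the failure set.** Let $\lambda(X')$ be the distance from $X'\in\mathcal S'$ to the closed set $E'\cup(\mathcal S'\setminus\mathcal X')$. Define
$$
f(X',s)=\begin{cases}\lambda(X')\exp(s)\,\big(1,G(X')\big),&\lambda(X')>0,\\ 0,&\lambda(X')=0.\end{cases}\tag{2}
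$$
This map has width $N+1=n+r$. It is continuous because $G$ is bounded. From a nonzero value, division by the first coordinate gives $G(X')$ and hence $X'$. The first coordinate then gives $s$. Thus $E'\times\mathbb R$ is a failure set, of dimension at most $n-k-1$. ∎

### A.3 Proof of Theorem 1

**1. Construction for $d\ge3$.** Put $k=\kappa-1$. Since $\kappa\le d$, we have $2k\le n-2$. Let $P\to\mathcal X$ be a map from a connected complex of dimension at most $k$, and write $\xi$ also for the pullback. By Lemma 3 with $r=0$, it suffices to prove
$$d(\xi-M)=0\quad\text{in }KO(P).\tag{3}$$
We prove this after localizing at each prime $p$.

*Cyclic covers.* Suppose $p\le M$. Take a principal $\mathbb Z/p$-cover of any complex $B$ of dimension at most $k$, and let $\Lambda$ be the bundle associated with the real regular representation. We claim that
$$d(\Lambda-p)=0\quad\text{in }KO(B)_{(p)}.\tag{4}$$

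If $p=2$, then $\Lambda$ is pulled back from $1\oplus L$ on $\mathbb{RP}^k$. Since $k<\rho(d)$, (F3) gives (4).

If $p$ is odd, put $m=(p-1)(\nu_p(d)+1)$. We have $\Lambda\otimes\mathbb C=1+\eta+\dots+\eta^{p-1}$ for a line bundle $\eta$ with $\eta^p=1$. Since $k<2m$, this line bundle is pulled back from $\mathbb{CP}^{m-1}$, and so $(\eta-1)^m=0$.

Let $\zeta=\exp(2\pi i/p)$. In $\mathbb Z[\zeta]$ the ideals $(p)$ and $(\zeta-1)^{p-1}$ coincide. Hence $-dp=(\zeta-1)^ma(\zeta)$ for some $a\in\mathbb Z[z]$. The polynomial
$$d(1+z+\dots+z^{p-1}-p)-(z-1)^ma(z)$$
vanishes at $1$ and at $\zeta$, so it is divisible by $z^p-1$. Substituting $\eta$ gives $d(\Lambda-p)\otimes\mathbb C=0$. Passing to underlying real bundles gives $2d(\Lambda-p)=0$, which proves (4).

*General covers.* For a finite cover $\pi$, let $\pi_!$ be the transfer, which takes the direct sum of a bundle over each fiber of $\pi$. It is additive and satisfies $\pi_!\pi^*x=x\cdot\pi_!1$.

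Let $\widetilde P\to P$ be the principal $S_M$-cover of orderings. Let $\Gamma$ be a Sylow $p$-subgroup of $S_M$, and let $\pi:\widetilde P/\Gamma\to P$ be the projection. The class $\pi_!1$ has rank prime to $p$. Classes of rank zero are nilpotent, so $\pi_!1$ is a unit in $KO(P)_{(p)}$. Therefore $\pi^*$ is injective after localization, and we may work over $\widetilde P/\Gamma$.

There $\xi$ is a sum of bundles $[\Gamma/H]$ associated with the orbits of $\Gamma$ on $\{1,\dots,M\}$. We show by induction on the index of $H$ that $d[\Gamma/H]=d\,|\Gamma/H|$ after localization. This is clear for $H=\Gamma$, which is the only case when $p>M$.

Otherwise, since $\Gamma$ is a $p$-group, there is a subgroup $H'$ containing $H$ as a normal subgroup of index $p$. Let $\Lambda$ be the regular bundle of the cyclic cover $\widetilde P/H\to\widetilde P/H'$, and let $\sigma:\widetilde P/H'\to\widetilde P/\Gamma$ be the projection. Then
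$$[\Gamma/H]-p\,[\Gamma/H']=\sigma_!(\Lambda-p).$$
The complex $\widetilde P/H'$ has dimension at most $k$, so by (4) multiplication by $d$ kills the right side. This completes the induction and proves (3).

**2. The exceptional cases.** For $d=1$ use $\Phi_M$, and for $d=2$ use $\Phi_M^{\mathbb C}$.

Now let $M=2$ and $d\in\{4,8\}$. Recording the direction, length and midpoint of a pair gives $\mathcal X'\cong\mathbb{RP}^{d-1}\times\mathbb R^d$. By Whitney's theorem, $\mathbb{RP}^{d-1}$ embeds smoothly in $\mathbb R^{2d-1}$. It is parallelizable, so its normal bundle is stably trivial of rank $d$, and hence trivial by (F1). A tubular neighborhood gives a bounded continuous injection $G:\mathcal X'\to\mathbb R^{2d-1}$. Formula (2) with $E'=\varnothing$ is then injective on $\mathcal X$.

**3. The obstruction at $2$.** Suppose $d\notin\{1,2,4,8\}$, so that $j:=\rho(d)\le d-1$. Map $\mathbb{RP}^j$ to $\mathcal X$ by sending the line through a unit vector $v\in\mathbb R^{j+1}\subset\mathbb R^d$ to the pair $\{v,-v\}$, together with $M-2$ fixed distant points. The pullback of $d\xi$ is $dL$ plus a trivial bundle. By (F3) it is not fiber homotopy trivial. Lemmas 1 and 2(b) give $c_0\le\rho(d)$.

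**4. The obstruction at odd primes.** Two cases remain.

- $d\notin\{1,2,4,8\}$ and $\kappa<\rho(d)$.
- $d\in\{4,8\}$ and $M\ge3$. Here $\kappa=4$, and the minimum is attained at $p=3$.

In both cases $\kappa=2m$, where $m=(p-1)(\nu_p(d)+1)$ for an odd prime $p\le M$. Moreover $2m\le d-1$ unless $d=4$.

*The test family.* Let $\widetilde P$ be the $2m$-skeleton of $S^\infty$ with its standard free $\mathbb Z/p$-cell structure. Its quotient $P$ is triangulable. Let $F$ be the space of ordered $p$-tuples of distinct points of $\mathbb R^d$, on which $\mathbb Z/p$ acts by cyclic shifts. As a complement of linear subspaces of codimension $d$, the space $F$ is $(d-2)$-connected. So if $2m\le d-1$, an equivariant map $\widetilde P\to F$ can be built cell by cell.

If $d=4$, then $p=3$ and $2m=4$. The only obstruction lies in $H^4(\mathbb Z/3;\pi_3F)$. The group $\pi_3F=H_3F\cong\mathbb Z^3$ has a basis dual to the classes pulled back from $S^3$ by the maps $(x_i-x_j)/|x_i-x_j|$. The antipodal map of $S^3$ has degree one, so these classes are indexed by unordered pairs, and $\mathbb Z/3$ permutes them freely. Thus $\pi_3F$ is a free $\mathbb Z[\mathbb Z/3]$-module. The obstruction group vanishes, and the equivariant map exists in this case too.

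Forget the ordering and add $M-p$ fixed distant points. This gives $\gamma:P\to\mathcal X$. For $T=\gamma^*(d\xi)$,
$$V:=T\otimes\mathbb C=d(\eta+\dots+\eta^{p-1})+\big(n-d(p-1)\big).$$

*The obstruction.* Suppose $c_0>2m$. By Lemmas 1 and 2(b), $T$ is fiber homotopy trivial. Taking fiberwise joins shows that $V\cong T\oplus T$ is too. Its Thom space therefore maps to $S^{2n}$ with degree $\pm1$ on each fiber. A generator of $\widetilde K(S^{2n})$ pulls back to $u\mu$, where $u\in K(P)$ has rank $\pm1$ and is thus a unit. By (F5),
$$\psi^q(u)\,\theta^q(V)=q^nu .$$

Take $q=p+1$. Then $\psi^q\eta=\eta$, so $\psi^q$ is the identity on $K(P)$ by (F4). Hence $\theta^q(V)=q^n$.

Apply the homomorphism $K(P)\to\mathbb Z[\zeta]/(\zeta-1)^{m+1}$ that sends $\eta$ to $\zeta$. For $0<i<p$ we have $1+\zeta^i+\dots+\zeta^{ip}=1$, so
$$q^{\,n-d(p-1)}\equiv q^n\pmod{(\zeta-1)^{m+1}}.$$
However, $q$ is prime to $p$, and $\nu_p\big((1+p)^{d(p-1)}-1\big)=1+\nu_p(d)$. The difference of the two sides thus has $(\zeta-1)$-adic valuation exactly $(p-1)(1+\nu_p(d))=m$. This contradiction gives $c_0\le2m=\kappa$. ∎

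### A.4 Proof of Proposition 1

Suppose $f$ is proper and has a failure set $E$ of codimension greater than $1$. The set $U=\mathcal X\setminus E$ is open and dense in $\mathcal S$, and $f|_U$ is an open embedding.

We first check that $f^{-1}(f(U))=U$. Suppose $f(X)=f(X')$ with $X'\in U$ and $X\ne X'$. Choose disjoint open neighborhoods $O$ of $X$ and $O'\subset U$ of $X'$. Since $f(O')$ is open and $U$ is dense, some point of $O\cap U$ maps into $f(O')$. This contradicts injectivity on $U$.

Use compactly supported cohomology with $\mathbb F_2$ coefficients. By properness and the previous paragraph, extension by zero $H_c^{n-1}(U)\to H_c^{n-1}(\mathcal S)$ factors as
$$H_c^{n-1}(U)\cong H_c^{n-1}(f(U))\to H_c^{n-1}(\mathbb R^n)\xrightarrow{f^*}H_c^{n-1}(\mathcal S).$$
It is therefore zero, because $H_c^{n-1}(\mathbb R^n)=0$.

The same map factors through $H_c^{n-1}(\mathcal X)$. By Poincaré duality, the first factor is $H_1(U)\to H_1(\mathcal X)$. This is onto by Lemma 1, and $H_1(\mathcal X)\ne0$ because $\pi_1\mathcal X=S_M$. The second factor is injective, since $\mathcal S\setminus\mathcal X$ has dimension $n-d\le n-3$ and so $H_c^{n-2}(\mathcal S\setminus\mathcal X)=0$. The composite is nonzero, a contradiction. ∎

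### A.5 Proof of Theorem 2

We have $e\le\delta<d$ and $\nu_2(\delta)=\nu_2(d)$. Put $j=e(\lfloor r/e\rfloor+1)$. Since $R$ is a multiple of $e$ and $r<R$,
$$r<j\le R\le\delta\ell<n/2.$$

**1. Construction.** Put $b=\lfloor r/e'\rfloor$ and $k=e'(b+1)-1$. Then $k+1\le j$, so $2k\le n-2$. Let $\mathbb F$ be $\mathbb R$, $\mathbb C$ or $\mathbb H$, whichever has real dimension $e'$. Then $d\xi=\xi\otimes_{\mathbb R}\mathbb F^{d/e'}$ is an $\mathbb F$-bundle.

Its pullback to a complex of dimension at most $k$ has an $\mathbb F$-complement $\beta$ in a trivial bundle. If the $\mathbb F$-rank of $\beta$ exceeds $b$, its real rank exceeds $k$. By (F1) it then has a nowhere-zero section, which spans a trivial $\mathbb F$-line summand. Remove such summands until the real rank is at most $e'b\le r$, and add trivial real lines to reach rank $r$. Lemma 3 gives $c_r\ge k+1$.

**2. Obstruction.** We can write $j=a_1\delta+a_2e$ with $a_1,a_2\ge0$ and $a_1+a_2\le\ell$. If $j\le e\ell$, take $a_1=0$. Otherwise $j\le\delta(\ell-\delta/e)$, and the choice $a_1=\lfloor j/\delta\rfloor$ gives $a_1\le\ell-\delta/e$ and $a_2<\delta/e$.

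Let $P=(\mathbb{RP}^\delta)^{a_1}\times(\mathbb{RP}^e)^{a_2}$, which has dimension $j$. Map it to $\mathcal X$ using one antipodal pair for each factor, with the centers far apart and the remaining points fixed. The pullback $T$ of $d\xi$ is $\bigoplus_idL_i$ plus a trivial bundle.

Put $t_i=w_1(L_i)$. Since $d+\delta$ is a power of two and $t_i^{d+\delta}=0$,
$$\bar w(T)=\prod_i(1+t_i)^{-d}=\prod_i(1+t_i)^{\delta}.$$
The coefficient of the top class is $\binom{\delta}{\delta}^{a_1}\binom{\delta}{e}^{a_2}$, which is odd by Lucas' theorem. So $\bar w_j(T)\ne0$ with $j>r$. Lemmas 1 and 2(a) give $c_r\le j$. ∎

### A.6 Proof of Corollary 2

If $f$ has failure set $E$, then the layer $(x,X)\mapsto(x,f(X))$ has failure set $\mathbb R^d\times E$, of the same codimension.

Conversely, Lemma 1 holds on $\mathbb R^d\times\mathcal X$ if the perturbations also translate the central feature. Lemma 2 holds there with $n$ replaced by $n+d$, and $d\xi$ by its sum with a trivial bundle of rank $d$. The obstructions in A.3 and A.5 are unchanged by trivial summands. The same test families, with a constant central feature, therefore give the same upper bounds. ∎
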